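# Nontrivial Fast Rate Conditions and the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Vapnik and Chervonenkis call a learning method nontrivially consistent if it stays consistent when the best hypotheses are removed. We impose the same requirement on Bernstein's condition and on the strong central condition, and determine the resulting rates. For $N$ hypotheses, $n$ observations and losses in $[0,1]$, the usual rate $\log N/n$ improves to $(1+o(1))\log^*N/n$, where $\log^*$ is the iterated logarithm. Empirical Risk Minimization attains this rate, and no algorithm improves on it, even in the leading constant. For Bernstein exponents below one, the class size enters only through an additive term of order $\log\log N/n$. With unbounded losses the optimal order remains $\log^*N/n$. Empirical Risk Minimization, however, then needs $\log N/n$ under the central and witness conditions and $\log^2N/n$ under Bernstein's condition.

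## 1. Introduction

Suppose that we must choose one of $N$ hypotheses from $n$ independent observations. Each hypothesis $h$ in the class $\mathcal H$ has a random loss $\ell(h)$ and a risk $L(h)=\mathbb P[\ell(h)]$. If $h^*$ minimizes the risk, the excess loss is $\varepsilon(h)=\ell(h)-\ell(h^*)$, and we want the excess risk $E(h)=\mathbb P[\varepsilon(h)]$ to be small.

For bounded losses, Empirical Risk Minimization (ERM) has excess risk of order $\log N/n$ under *Bernstein's condition* $\mathbb P[\varepsilon^2(h)]\le BE(h)$ [Bartlett and Mendelson, 2006]. The *strong central condition* $\mathbb P[\mathrm e^{-\eta\varepsilon(h)}]\le1$ is then equivalent to it [Van Erven et al., 2015]. For unbounded losses, the central condition gives the same rate in combination with the *witness condition* [Grünwald and Mehta, 2020]. The implications among these three conditions were studied by Pérez Ortiz [2018] and by Grünwald et al. [2023].

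Before turning to rates, Pérez Ortiz [2018, Section 2.3] recalls an objection to the usual notion of consistency: any problem can be made consistent by adding one hypothesis whose loss lies below all the others. For this reason, the Key Theorem of Vapnik and Chervonenkis [1991] concerns *nontrivial* consistency, which is required on every nonempty set
$$\mathcal H_c=\{h\in\mathcal H:L(h)\ge c\}.$$

The fast rate conditions are open to the same objection. Adding a hypothesis with loss $\min_h\ell(h)-1$ makes every bounded problem satisfy all three. We therefore ask:

> Which rates are attainable when a fast rate condition holds nontrivially, that is, on every $\mathcal H_c$?

This is a strong requirement, but it arises naturally. It holds when the hypotheses are the best predictors in a sequence of nested convex models, given in an unknown order (Example 2.2.2).

A nontrivial Bernstein condition places the losses on a Hölder curve in $L^2(\mathbb P)$, parametrized by the risk. One might therefore expect a rate $1/n$ that does not depend on $N$. The existing localized bounds do not settle this, because they use bracketing, uniform or empirical entropies [Koltchinskii, 2006, Massart and Nédélec, 2006, Zhivotovskiy and Hanneke, 2018]. Methods that minimize over a net for a $\mathbb P$-dependent distance need to know that distance [Benedek and Itai, 1991, Bshouty et al., 2009]. It turns out that the dependence on $N$ almost disappears, but not entirely.

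Our contributions are the following.

1. For losses in $[0,1]$ under the nontrivial Bernstein condition, the minimax excess risk at confidence $1-\delta$ has order
$$\min\Big\{1,\frac{\log^*N+\log(1/\delta)}{n}\Big\}.$$
For fixed $\delta$ and $n\ge\log^*N$, it equals $(1+o(1))\log^*N/n$ as $N\to\infty$, for every fixed $B\ge2$. ERM attains it (Theorems 3.2.2 and 4.2.2).

2. With a Bernstein exponent $\beta\in(0,1)$, the usual rate is $(\log(N/\delta)/n)^{1/(2-\beta)}$. By the same theorems, the minimax rate under the nontrivial condition is
$$\min\Big\{1,\Big(\frac{\log(1/\delta)}n\Big)^{1/(2-\beta)}+\frac{\log\log(8N)}n\Big\}.$$

3. For bounded losses with distinct risks, the nontrivial conditions hold exactly when ERM has the usual fast rate on every finite subclass. That rate therefore improves automatically from $\log$ to $\log^*$ (Theorem 5.1.1).

4. For unbounded losses, a clipped min-max estimator still has rate $\log^*N/n$. ERM has rate $\log N/n$ or $\log^2N/n$, depending on the condition (Sections 5.2 and 5.3).

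The upper bounds rest on a maximal inequality that uses only boundedness and $L^2(\mathbb P)$ packing numbers (Theorem 3.1.1). For finite families with no geometric structure, sharp inequalities are given by Basu and Kuchibhotla [2025]. The closest result at our level of regularity is the inequality of Rademacher [1922] and Menshov [1923], which multiplies the standard deviation by $\log N$. For sums of bounded independent terms, we replace that factor by an additive $\log^*N$.

The logarithmic spike in our lower bounds is in the tradition of Menshov's examples and of the irregular processes of Hahn and Klass [1977]. Iterated logarithms are known in differentially private learning [Bun et al., 2015, Alon et al., 2019]. Here the algorithm is unrestricted.

Section 2 defines the conditions. Sections 3 and 4 prove the upper and lower bounds for bounded losses. Section 5 compares the conditions, and Section 6 concludes. Appendix A states the standard results that we use.

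## 2. Basic Theory

### 2.1. The Learning Problem

The observations $Z_1,\dots,Z_n$ are independent with law $\mathbb P$, and $\mathbb P_n$ is their empirical measure. We write $\mathbb P[\cdot]$ for all expectations and set
$$\nu_n(f)=\sum_{i=1}^n\big(f(Z_i)-\mathbb P[f]\big).$$
All losses are integrable and, unless stated otherwise, $|\mathcal H|=N\ge2$. We denote by $h_n^*$ any minimizer of $\mathbb P_n[\ell(h)]$.

Logarithms without a subscript are natural. The number $\log^*x$ counts how often $\log_2$ must be applied to $x$ to reach a value at most one. Constants $C$ are absolute unless indicated otherwise, and may change from line to line.

For minimax statements we fix $\mathcal H=\{1,\dots,N\}$, $\mathcal Z=[0,1]^N$ and $\ell(h,z)=z_h$, so that only $\mathbb P$ is unknown. Every problem with $N$ hypotheses and losses in $[0,1]$ reduces to this one by recording the loss vectors. Algorithms may be randomized.

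### 2.2. Nontrivial Conditions

**Definition 2.2.1.** A condition holds *nontrivially* if it holds with the same constants on every nonempty $\mathcal H_c$, the excess losses being taken relative to a risk minimizer of $\mathcal H_c$.

Under Bernstein's condition, all risk minimizers have almost surely the same loss. The same is true under the strong central condition, by strict convexity of the exponential. Taking $c=L(g)$ thus shows that the nontrivial versions are the following statements about pairs.

**Condition 1** (Nontrivial Bernstein Condition)**.** There are $B\ge1$ and $\beta\in(0,1]$ such that, for all $g,h\in\mathcal H$,
$$\mathbb P[(\ell(h)-\ell(g))^2]\le B|L(h)-L(g)|^\beta .$$

**Condition 2** (Nontrivial Strong Central Condition)**.** There is $\eta>0$ such that, whenever $L(g)\le L(h)$,
$$\mathbb P[\mathrm e^{-\eta(\ell(h)-\ell(g))}]\le1 .$$

We need the witness condition only in its ordinary form.

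**Condition 3** (Witness Condition)**.** There are $u>0$ and $c\in(0,1]$ such that $\mathbb P[\varepsilon(h)\mathbb 1\{\varepsilon(h)\le u\}]\ge cE(h)$ for all $h\in\mathcal H$.

**Example 2.2.2** (Nested Convex Models)**.** Consider the loss $\ell(f)=(f(X)-Y)^2$, with responses and predictions in $[0,1]$. If $g$ minimizes the risk over a convex set containing $f$, then $L(f)-L(g)\ge\mathbb P[(f-g)^2]$. Also $|\ell(f)-\ell(g)|\le2|f-g|$. Hence the risk minimizers of any nested convex models satisfy Condition 1 with $\beta=1$ and $B=4$, however large the models are.

This example is general up to an affine change of the loss. Suppose that losses in $[0,1]$ satisfy Condition 1 with $\beta=1$, and take $Y=0$ and $f_h=\sqrt{B/4+\ell(h)}$. For $L(g)\le L(h)$,
$$\mathbb P[(f_h-f_g)^2]\le B^{-1}\mathbb P[(\ell(h)-\ell(g))^2]\le\mathbb P[f_h^2]-\mathbb P[f_g^2],$$
which says that $\mathbb P[f_g(f_h-f_g)]\ge0$. So $f_g$ is the least squares predictor in the convex hull of $\{f_h:L(h)\ge L(g)\}$, and these hulls are nested.

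## 3. Upper Bounds

### 3.1. A Maximal Inequality

Ordinary chaining pays for each scale separately. We instead pass from a net of size $2^k$ to a net of size polynomial in $k$ in a single step. Along any one chain between these two nets, typically at most one observation sees a large increment. The whole step therefore costs about one unit.

**Theorem 3.1.1.** *Let $\alpha\in(0,1]$ and $v>0$. Let $\mathcal F$ be a family of at most $N$ functions, with $0\in\mathcal F$ and $|f-g|\le1$ for all $f,g\in\mathcal F$. Suppose that, for every $m\ge1$, any $m+1$ members of $\mathcal F$ include two that satisfy*
$$\mathbb P[(f-g)^2]\le vm^{-\alpha}.\tag{3.1}$$
*Then*
$$\mathbb P\Big[\max_{f\in\mathcal F}|\nu_n(f)|\Big]\le
\begin{cases}\log^*N+C(1+\sqrt{nv})&\text{if }\alpha=1,\\ C_\alpha\big(\log\log(8N)+\sqrt{nv}\big)&\text{if }\alpha<1.\end{cases}$$

*Proof.* Put $a=\max\{nv,1\}$.

*The nets.* Enumerate $\mathcal F$ by taking $f_1=0$ and letting $f_{m+1}$ be a remaining member farthest in $L^2(\mathbb P)$ from $\{f_1,\dots,f_m\}$. Call this distance $d_m$. The $d_m$ are nonincreasing, so $f_1,\dots,f_{m+1}$ are pairwise at least $d_m$ apart. By (3.1), $d_m^2\le vm^{-\alpha}$.

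Let $\mathcal F_k=\{f_m:m\le2^k\}$. The *parent* of $f\in\mathcal F_{i+1}\setminus\mathcal F_i$ is a nearest member of $\mathcal F_i$. The difference $\zeta_f$ between $f$ and its parent is a *link of level $i$*. There are at most $2^i$ such links, and each satisfies
$$|\zeta_f|\le1,\qquad n\mathbb P[\zeta_f^2]\le a2^{-\alpha i}.$$
Write $S_k=\mathbb P[\max_{f\in\mathcal F_k}|\nu_n(f)|]$. Applying (A.1) to the links of each level gives
$$S_k\le\sum_{i<k}\Big(\sqrt{2a2^{-\alpha i}(i+1)}+\frac{i+1}3\Big)\le C_\alpha\sqrt a+k^2.\tag{3.2}$$

*One step.* Let $j<k$ and $m\ge2$ be integers, with $k\ge2$, $k^4\ge a$ and $\lambda:=k^{11}2^{-\alpha j}\le1$. We claim that
$$S_k\le S_j+(m-1)+k^{11}2^{(1-\alpha)k}\lambda^{m-1}+\frac2k.\tag{3.3}$$

Given $f\in\mathcal F_k$, follow parents until first reaching some $f'\in\mathcal F_j$. The links traversed form the *path* of $f$. Their levels are distinct and lie in $[j,k)$. Their sum $g_f=f-f'$ satisfies $|g_f|\le1$ and, by the triangle inequality,
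$$n\mathbb P[g_f^2]\le k^2a2^{-\alpha j}\le k^{-5}.$$
Split $g_f$ into $g_f^{\rm s}=g_f\mathbb 1\{|g_f|\le k^{-2}\}$ and $g_f^{\rm b}=g_f-g_f^{\rm s}$. By (A.1),
$$\mathbb P\Big[\max_{f\in\mathcal F_k}|\nu_n(g_f^{\rm s})|\Big]\le\sqrt{2(k+1)k^{-5}}+\frac{k+1}{3k^2}.$$
Let $Q_f$ be the number of observations at which $|g_f|>k^{-2}$. Since $n\mathbb P[|g_f^{\rm b}|]\le k^2n\mathbb P[g_f^2]\le k^{-3}$, we have $|\nu_n(g_f^{\rm b})|\le Q_f+k^{-3}$. Consequently
$$S_k\le S_j+\mathbb P\Big[\max_{f\in\mathcal F_k}Q_f\Big]+\frac2k .$$

Say that $z$ *hits* a link $\zeta$ if $|\zeta(z)|>k^{-3}$. Every observation counted by $Q_f$ hits a link on the path of $f$. By Markov's inequality, a link of level $i$ is hit by at most $k^{10}2^{-\alpha i}$ observations in expectation. The sum of these expectations is at most $\lambda$ over any one path. Over all links with levels in $[j,k)$, it is at most $k^{11}2^{(1-\alpha)k}$.

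Let $X$ count the tuples $(f,i_1,\dots,i_m)$, with $f\in\mathcal F_k\setminus\mathcal F_j$ and distinct indices, such that $Z_{i_1}$ hits $\zeta_f$ and each of $Z_{i_2},\dots,Z_{i_m}$ hits some link on the path of $f$. By independence,
$$\mathbb P[X]\le k^{11}2^{(1-\alpha)k}\lambda^{m-1}.$$

Suppose that $Q_f\ge m$. Among the links on the path of $f$ hit by these $Q_f$ observations, let $\zeta_{\tilde f}$ have the highest level, and fix one of these observations that hits it. Each of the other $Q_f-1$ observations hits a link on the path of $\tilde f$. Thus $X\ge(Q_f-1)\cdots(Q_f-m+1)\ge Q_f-m+1$. It follows that $\max_fQ_f\le m-1+X$, which proves (3.3).

*Iteration for $\alpha=1$.* Suppose that $k\ge\max\{a^{1/4},48^2\}$, and take $m=2$ and $j=\lceil23\log_2k\rceil$. Then $\lambda\le k^{-12}$, and (3.3) gives
$$S_k\le S_j+1+3/k.$$
Moreover, $j\le k/2$ and $j/48\le\frac12\log_2k\le\log_2(k/48)$.

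Start at $k=\lceil\log_2N\rceil$ and replace $k$ by $j$ until $k<\max\{a^{1/4},48^2\}$. Each step reduces $k/48$ to at most its binary logarithm, so there are at most $\log^*N$ steps. The terms $3/k$ sum to at most one. At the final value of $k$, (3.2) gives $S_k\le C\sqrt a$.

*Iteration for $\alpha<1$.* Choose $k_\alpha\ge4$ such that $k^{11}\le2^{\alpha k/4}$ for all $k\ge k_\alpha$. For $k\ge\max\{a^{1/4},k_\alpha\}$, take $j=\lceil k/2\rceil$ and $m=1+\lceil4/\alpha\rceil$. Then $\lambda\le2^{-\alpha k/4}$ and $\lambda^{m-1}\le2^{-k}$, so (3.3) gives $S_k\le S_j+m+1$. After at most $C\log\log(8N)$ steps, (3.2) gives $S_k\le C_\alpha\sqrt a$. □

### 3.2. Expected Excess Loss Bound

We localize by the standard combination of peeling and Talagrand's inequality [see Koltchinskii, 2006]. For $\delta\in(0,1)$, put $x=\log(4/\delta)$ and
$$\rho=\begin{cases}\dfrac{\log^*N+C_1\big(\sqrt{Bx\log^*N}+Bx\big)}n&\text{if }\beta=1,\\[3mm]
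C_\beta\Big(\Big(\dfrac{Bx}n\Big)^{1/(2-\beta)}+\dfrac{\log\log(8N)+x}n\Big)&\text{if }\beta<1,\end{cases}\tag{3.4}$$
where $C_\beta$ is a sufficiently large constant depending only on $\beta$.

**Lemma 3.2.1.** *Let $(f_h)_{h\in\mathcal H}$ be functions and $(e_h)_{h\in\mathcal H}$ nonnegative numbers, with $f_{h^*}=0$ and $e_{h^*}=0$. Suppose that, for all $g$ and $h$,*
$$|f_g-f_h|\le1,\qquad\mathbb P[(f_g-f_h)^2]\le B|e_g-e_h|^\beta .$$
*Then, with probability at least $1-\delta$, every $h$ satisfies $|\mathbb P_n[f_h]-\mathbb P[f_h]|<\max\{e_h,\rho\}$.*

*Proof.* For $j\ge0$, let $r_j=2^j\rho$ and $W_j=\max\{|\nu_n(f_h)|:e_h\le2r_j\}$. Among any $m+1$ numbers in $[0,2r_j]$, two differ by at most $2r_j/m$. So the functions defining $W_j$ satisfy (3.1) with $\alpha=\beta$ and $v_j=B(2r_j)^\beta$.

Theorem 3.1.1 gives $\mathbb P[W_j]\le A+C(1+\sqrt{nv_j})$. Here $A=\log^*N$ if $\beta=1$, and $A=C\log\log(8N)$ otherwise. In this proof $C$ may depend on $\beta$, but not on the constant in (3.4).

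Apply (A.2) at level $x+j$ and take a union bound. With probability at least $1-\delta$, for every $j$,
$$\begin{aligned}W_j&\le A+C\Big(\sqrt{nv_j(x+j)}+\sqrt{A(x+j)}+x+j\Big)\\&\le2^j\Big[A+C\big(\sqrt{nB\rho^\beta x}+\sqrt{Ax}+x\big)\Big].\end{aligned}$$
The second line uses $v_j\le2^jv_0$ and $x+j\le2^jx$.

We check that the bracket is less than $n\rho$. If $\beta=1$, put $s=\sqrt{ABx}+Bx$, so that $n\rho=A+C_1s$. The bracket is then at most $A+C(2+\sqrt{C_1})s$, which is less than $n\rho$ for large $C_1$. If $\beta<1$, each of its four terms is less than $n\rho/4$ for large $C_\beta$.

Thus $W_j<nr_j$ for all $j$. Use $j=0$ when $e_h\le2\rho$, and otherwise the $j$ with $r_j<e_h\le2r_j$. □

**Theorem 3.2.2.** *If the losses lie in $[0,1]$ and Condition 1 holds, then with probability at least $1-\delta$ every empirical risk minimizer satisfies $E(h_n^*)\le\rho$.*

*Proof.* Apply Lemma 3.2.1 with $f_h=\varepsilon(h)$ and $e_h=E(h)$. Every $h$ with $E(h)\ge\rho$ then has $\mathbb P_n[\varepsilon(h)]>0$, so it is not an empirical risk minimizer. □

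*Remark 3.2.3.* The argument also applies when Bernstein's condition holds only in the ordinary sense. Suppose that $\mathcal H$ is a union of $M$ subclasses, each containing $h^*$ and satisfying Condition 1. A union bound gives Theorem 3.2.2 with $x=\log(4M/\delta)$. The pairs $\{h^*,h\}$ always form such a cover, which recovers the usual bound.

Alternatively, suppose that the class has local dimension $d\ge2$ in the following sense: for all $r$ and $m$, any $m+1$ hypotheses with excess risk at most $r$ include two with $\mathbb P[(\ell(g)-\ell(h))^2]\le Brm^{-2/d}$. Use $\alpha=2/d$ and $v_j=2Br_j$ in the proof of Lemma 3.2.1. At fixed confidence, ERM then has rate $\log^*N/n$ for $d=2$ and $\log\log(8N)/n$ for each fixed $d>2$. No Lipschitz or bracketing assumption is needed.

## 4. Lower Bounds

### 4.1. Aligning Spikes

Let $\|x\|$ be the distance from $x$ to the nearest integer. For $D>0$, define the periodic spike
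$$w_D(x)=\min\Big\{D,\log\frac1{2\|x\|}\Big\}.$$
It equals $D$ when $\|x\|\le\mathrm e^{-D}/2$. If $U$ is uniform on $[0,1]$, then for every $t$ the variable $w_D(t-U)$ is distributed as the minimum of $D$ and a standard exponential variable. Its increments admit a bound that does not depend on $D$.

**Lemma 4.1.1.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(0)=0$. Then*
$$\mathbb P\big[\Phi(|w_D(t-U)-w_D(s-U)|)\big]\le\kappa_\Phi|t-s|,\qquad\kappa_\Phi=\int_{\mathbb R}\Phi\big(\big|\log|1+1/x|\big|\big)\,\mathrm dx.$$
*For $\Phi(y)=y^2$ we have $\kappa_\Phi=\pi^2$. For $\Phi(y)=\mathrm e^{y/2}-1-y/2$ we have $\kappa_\Phi<\infty$.*

*Proof.* Let $g(x)$ be $-\log(2|x|)$ clipped to $[0,D]$, so that $w_D(x)=\max_{i\in\mathbb Z}g(x+i)$. With $\tau=t-s$,
$$\Phi(|w_D(x+\tau)-w_D(x)|)\le\sum_{i\in\mathbb Z}\Phi(|g(x+i+\tau)-g(x+i)|).$$
Clipping is a contraction, so $|g(x+\tau)-g(x)|\le\big|\log|1+\tau/x|\big|$. Integrating over $x\in[0,1]$ and rescaling proves the inequality.

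The function $\pi^{-1}\log|1+1/x|$ is the Hilbert transform of $\mathbb 1_{[-1,0]}$, and so has $L^2$ norm one. For the second choice of $\Phi$, the integrand has inverse square root singularities at $0$ and $-1$, and is $O(x^{-2})$ at infinity. □

A spike of height one can thus have arbitrarily small increments, provided its plateau is narrow enough. We now superpose $k$ spikes so that each plateau contains a full period of the next.

**Lemma 4.1.2.** *Let $k\ge1$ be an integer, let $\beta\in(0,1]$, and let $U$ be uniform on $[0,1]^k$. There are an integer $K$ and a function $\varphi:[0,1]\times[0,1]^k\to[0,1]$ with the following properties.*

1. *$\mathbb P[\varphi(t,U)]$ does not depend on $t$ and is at most $1/(16k)$.*
2. *$\mathbb P[(\varphi(t,U)-\varphi(s,U))^2]\le|t-s|^\beta/(16k)$.*
3. *For any $y^1,\dots,y^k\in[0,1]^k$, some $t\in T:=\{1/K,2/K,\dots,1\}$ has $\varphi(t,y^i)=1$ for all $i$.*

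*If $\beta=1$, then $\log^*(8K)\le k+\log^*(56k)$. If $\beta<1$, then $\log\log(8K)\le C_\beta k$.*

*Proof.* Starting from $m_1=2$, define $\varphi_j$ and $b_j$ by
$$\begin{aligned}&\varphi_j=w_{D_j}/D_j,\quad D_j=16km_j,\quad b_j=\mathrm e^{-D_j}&&\text{if }\beta=1,\\&\varphi_j(x)=\mathbb 1\{\|x\|\le b_j/2\},\quad b_j=(32km_j^2)^{-1/(1-\beta)}&&\text{if }\beta<1,\end{aligned}$$
and set $m_{j+1}=2m_j/b_j$. In both cases $\varphi_j(x)=1$ for $\|x\|\le b_j/2$. Put
$$\varphi(t,y)=\max_{j\le k}\varphi_j(m_jt-y_j),\qquad K=\lceil m_{k+1}\rceil .$$

The vector $(m_jt-U_j\bmod1)_{j\le k}$ is uniform for every $t$, so the mean of $\varphi(t,U)$ is constant. The $j$-th term of the maximum has mean at most $1/(16km_j)$.

For $\beta=1$, the mean squared increment of that term is at most $\pi^2m_j|t-s|/D_j^2$, by Lemma 4.1.1. For $\beta<1$, it is at most
$$2\min\{m_j|t-s|,b_j\}\le2m_jb_j^{1-\beta}|t-s|^\beta.$$
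Both bounds are at most $|t-s|^\beta/(16km_j)$. Since $m_j\ge2^j$, summing over $j$ proves properties 1 and 2.

For property 3, start from $I_0=[0,1]$, which has length $2/m_1$. The plateaus of $t\mapsto\varphi_j(m_jt-y^j_j)$ have length $b_j/m_j=2/m_{j+1}$ and recur with period $1/m_j$. An interval $I_{j-1}$ of length $2/m_j$ therefore contains a whole plateau, which we call $I_j$. The final interval $I_k$ has length at least $2/K$, so it contains a point of $T$. That point lies in every $I_j$.

It remains to bound $K$. If $\beta=1$, put $z_j=28km_j\ge56$. Then $z_1=56k$ and $z_{j+1}=2z_j\mathrm e^{4z_j/7}\le2^{z_j}$. If $\beta<1$, put $z_j=32km_j$. Then $z_1=64k$ and $z_{j+1}\le z_j^{4/(1-\beta)}$. In both cases $8K\le z_{k+1}$, which gives the stated bounds. □

### 4.2. The Minimax Rate

Lemma 4.1.2 produces suboptimal hypotheses that fit $k$ observations perfectly. To defeat every algorithm, we hide the optimal hypothesis among many of them.

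**Lemma 4.2.1.** *Let $k\le n$, let $K$ be as in Lemma 4.1.2, and let $N\ge8K$. For every algorithm $\hat h_n$ there is a distribution on $[0,1]^N$ that satisfies Condition 1 with $B=2$ and for which*
$$\mathbb P\Big\{E(\hat h_n)\ge\frac{k-1/8}n\Big\}>\frac38 .$$

*Proof.* We define one distribution for each $J\in\{1,\dots,N\}$ and $\tau\in T^N$. Hypothesis $J$ always has loss zero. Put $q=1/(16n)$ and $p=(1-q)k/n$. To generate an observation, draw $U$ uniformly from $[0,1]^k$ and, independently, one of three types. The losses of all $h\ne J$ are then
$$\ell(h)=\begin{cases}\tau_h&\text{for type 1, which has probability }q,\\1-\varphi(\tau_h,U)&\text{for type 2, which has probability }p,\\0&\text{for type 3.}\end{cases}$$

For $g,h\ne J$, property 1 gives $|L(h)-L(g)|=q|\tau_h-\tau_g|$. Since $p/(16k)\le q$, property 2 gives
$$\mathbb P[(\ell(h)-\ell(g))^2]\le2q|\tau_h-\tau_g|^\beta\le2|L(h)-L(g)|^\beta .$$
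For pairs containing $J$, we have $\mathbb P[\ell^2(h)]\le L(h)\le L(h)^\beta$. So Condition 1 holds. Moreover, every $h\ne J$ has
$$E(h)\ge p\Big(1-\frac1{16k}\Big)\ge\frac{k-1/8}n .$$

Draw $J$ and $\tau$ uniformly and independently. Let $G$ be the event that the sample contains no observation of type 1 and at most $k$ of type 2. By (A.3), $G$ has probability at least $\frac12-\frac1{16}=\frac7{16}$.

Condition on the types, the vectors $U$ and the randomness of the algorithm, all of which are independent of $(J,\tau)$. Suppose that $G$ occurs. By property 3, there is $t\in T$ such that any hypothesis with $\tau_h=t$ has loss zero on the entire sample.

Let $A(\tau)$ be the output of the algorithm when all $N$ hypotheses receive the losses in the display above. The actual data coincide with these data once $\tau_J$ is replaced by $t$. Hence the conditional probability that $\hat h_n=J$ is
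$$\frac1N\sum_{j=1}^N\mathbb P\{A(\tau)=j\mid\tau_j=t\}\le\frac KN\sum_{j=1}^N\mathbb P\{A(\tau)=j\}=\frac KN\le\frac18 .$$
On average over $(J,\tau)$, the algorithm therefore misses $J$ with probability at least $\frac7{16}\cdot\frac78>\frac38$. The same holds for some fixed $(J,\tau)$. □

Fix $B\ge2$. Let $R_\beta(n,N,\delta)$ be the infimum of all $r$ for which some algorithm has $\mathbb P\{E(\hat h_n)>r\}\le\delta$ under every distribution on $[0,1]^N$ satisfying Condition 1.

**Theorem 4.2.2.** *For all $n\ge1$, $N\ge2$ and $\delta\in(0,1/8]$, with constants depending only on $B$ and $\beta$,*
$$R_1(n,N,\delta)\asymp\min\Big\{1,\frac{\log^*N+\log(1/\delta)}n\Big\}$$
*and, for $\beta<1$,*
$$R_\beta(n,N,\delta)\asymp\min\Big\{1,\Big(\frac{\log(1/\delta)}n\Big)^{1/(2-\beta)}+\frac{\log\log(8N)}n\Big\}.$$
*Furthermore, for fixed $B$ and $\delta$, uniformly in $n\ge\log^*N$,*
$$nR_1(n,N,\delta)=\log^*N+O\big(\sqrt{\log^*N}\big).\tag{4.1}$$

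*Proof.* All the upper bounds follow from Theorem 3.2.2 and from $E(h)\le1$.

For $\beta=1$, let
$$k=\min\{n,\ \log^*N-\log^*(56\log^*N)-1\}.$$
If $k\ge1$, then $\log^*(8K)<\log^*N$, so $8K<N$. Lemma 4.2.1 then gives $nR_1\ge k-1/8$, which proves (4.1). For $\beta<1$, use $k=\min\{n,\lfloor(\log\log N)/C_\beta\rfloor\}$, with $C_\beta$ as in Lemma 4.1.2. These choices give the terms involving $N$ once $N$ exceeds a constant. For smaller $N$, those terms are dominated by the term involving $\delta$.

For that term we use the standard two-point argument. Let $r\in(0,1)$ and $\sigma=\pm1$. Give the loss vectors $(0,1,\dots,1)$ and $(1,0,\dots,0)$ the probabilities $(r^\beta+\sigma r)/2$ and $(r^\beta-\sigma r)/2$, and put the remaining mass on zero. Both distributions satisfy Condition 1, and a wrong decision about $\sigma$ costs $r$.

Their Hellinger affinity is
$$1-r^\beta+r^\beta\sqrt{1-r^{2-2\beta}}\ge1-r^{2-\beta}.$$
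Choose $r^{2-\beta}=\min\{\frac12,\frac1{4n}\log\frac1{4\delta}\}$. By (A.4), every algorithm errs under one of the two distributions with probability at least $\frac14(1-r^{2-\beta})^{2n}>\delta$. Hence $R_\beta\ge r$. Since $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$, the proof is complete. □

*Remark 4.2.3.* The distributions of Lemma 4.2.1 contain a hypothesis with zero loss, so the dependence on $N$ persists in the realizable case. The lemma also shows that the coefficient of $\log^*N$ in Theorem 3.1.1 cannot be lowered, and that $\log\log N$ cannot be replaced by a smaller order. Either improvement would pass through Lemma 3.2.1 and contradict it.

## 5. Relation Among Nontrivial Conditions

Throughout this section $\beta=1$. The elementary inequality $\mathrm e^{-y}\ge1-y+\mathrm e^{-1}\min\{y^2,1\}$ shows that Condition 2 implies
$$\mathbb P\big[\min\{\eta^2(\ell(h)-\ell(g))^2,1\}\big]\le\mathrm e\,\eta\,|L(h)-L(g)|.\tag{5.1}$$
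This is a pairwise analogue of the trimmed Bernstein inequality of Pérez Ortiz [2018, Lemma 4.1.3].

### 5.1. Bounded Losses

The next theorem explains the nontrivial conditions in terms of the behavior of ERM. The equivalence of its first two statements is that of Van Erven et al. [2015], applied to pairs.

**Theorem 5.1.1.** *Let $\mathcal H$ be a possibly infinite class with losses in $[0,1]$ and pairwise distinct risks. The following are equivalent.*

1. *Condition 1 holds with $\beta=1$ and some $B$.*
2. *Condition 2 holds with some $\eta$.*
3. *There is $C$ such that, for every finite $\mathcal G\subseteq\mathcal H$ and all $n$ and $\delta$, with probability at least $1-\delta$ every empirical risk minimizer over $\mathcal G$ has risk at most $\min_{\mathcal G}L+C\log(|\mathcal G|/\delta)/n$.*
4. *Statement 3 holds with $\log^*|\mathcal G|+\log(1/\delta)$ in place of $\log(|\mathcal G|/\delta)$.*

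*Proof.* Inequality (5.1) and boundedness give $2\Rightarrow1$. Theorem 3.2.2 gives $1\Rightarrow4$, and $4\Rightarrow3$ is immediate.

Assume statement 3, and let $\Delta=\ell(h)-\ell(g)$ have mean $\mu>0$. Taking $\mathcal G=\{g,h\}$ shows that $\mathbb P\{\mathbb P_n[\Delta]\le0\}\le2\mathrm e^{-n\mu/C}$ for every $n$. By (A.5), some $\eta\ge0$ satisfies
$$\mathbb P[\mathrm e^{-\eta\Delta}]\le\mathrm e^{-\mu/(2C)}.$$
Jensen's inequality forces $\eta\ge1/(2C)$. The left side is convex in $\eta$ and equals one at zero, so $\mathbb P[\mathrm e^{-\Delta/(2C)}]\le1$. This is statement 2. □

### 5.2. Unbounded Losses

For $u>0$, let $\chi(y)=\max\{-u,\min\{y,u\}\}$, and choose
$$\hat h_n\in\arg\min_{h\in\mathcal H}\ \max_{g\in\mathcal H}\ \mathbb P_n[\chi(\ell(h)-\ell(g))].\tag{5.2}$$
Min-max estimators of this kind are due to Audibert and Catoni [2011] and Baraud et al. [2017].

**Theorem 5.2.1.** *Assume either Condition 1 with $\beta=1$, in which case set $u=B$, or Conditions 2 and 3. With probability at least $1-\delta$, the estimator (5.2) satisfies*
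$$E(\hat h_n)\le C\,\frac{\log^*N+\log(1/\delta)}n,$$
*where $C$ depends only on the constants in the conditions.*

*Proof.* In the first case, $\chi(y)\ge y-y^2/(4u)$ gives $\mathbb P[\chi(\varepsilon(h))]\ge cE(h)$ with $c=3/4$. In the second case, the same inequality holds with the witness constant $c$, because $\chi(y)\ge y\mathbb 1\{y\le u\}$.

Set $f_h=\chi(\varepsilon(h))/(2u)$ and $e_h=cE(h)/(4u)$. Then $\mathbb P[f_h]\ge2e_h$ and
$$|f_h-f_g|\le\min\{|\ell(h)-\ell(g)|/(2u),1\}.$$
By Condition 1 or by (5.1), Lemma 3.2.1 applies with $\beta=1$ and a suitable constant in place of $B$. So with probability at least $1-\delta$, we have $\mathbb P_n[f_h]\ge e_h-\rho$ for all $h$.

Since $\chi$ is odd, the criterion in (5.2) is then at most $2u\rho$ at $h^*$. Taking $g=h^*$ shows that it is at least $2u(e_h-\rho)$ at any $h$. Therefore $e_{\hat h_n}\le2\rho$. □

### 5.3. Empirical Risk Minimization with Unbounded Losses

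Under Conditions 2 and 3, ERM has rate $O(\log(N/\delta)/n)$, since this already holds under the ordinary central and witness conditions [Grünwald and Mehta, 2020]. Under Condition 1, the Rademacher–Menshov argument gives the following bound.

**Theorem 5.3.1.** *Under Condition 1 with $\beta=1$, with probability at least $1-\delta$,*
$$E(h_n^*)\le\frac{4B\lceil\log_2N\rceil^2}{n\delta}.$$

*Proof.* Put $\Lambda=\lceil\log_2N\rceil$. List the hypotheses with $E(h)\le r$ in order of risk as $h_0=h^*,h_1,\dots,h_M$. Each $\varepsilon(h_i)$ is a sum of loss increments over dyadic subintervals of $[0,M]$, with at most one interval of each of $\Lambda$ lengths. For each length, the second moments of all such increments sum to at most $Br$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb P\Big[\max_{E(h)\le r}\nu_n(\varepsilon(h))^2\Big]\le\Lambda^2nBr .$$
If $r<E(h_n^*)\le2r$, then $|\nu_n(\varepsilon(h_n^*))|>nr$. By Markov's inequality, this event has probability at most $2B\Lambda^2/(nr)$. Sum over $r=2^j\cdot4B\Lambda^2/(n\delta)$ for $j\ge0$. □

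Both bounds have the right dependence on $N$ and $n$.

**Counterexample 5.3.2.** Let $N$ be sufficiently large, let $D=\log(N-1)$, and let $n\ge D^2$. There are two problems with $N$ hypotheses, both satisfying Condition 1 with $\beta=1$ and $B=30$, with the following properties.

1. In the first, $E(h_n^*)\ge D^2/(6n)$ with probability at least $1-1/\mathrm e$.
2. The second also satisfies Condition 2 with $\eta=1$ and Condition 3 with $u=60$ and $c=1/2$. In it, $E(h_n^*)\ge D/(12n)$ with probability at least $1-1/\mathrm e$.

*Construction.* Assume $D\ge6$. Let $h^*$ have loss zero, and index the other hypotheses by $t\in\{1/(N-1),2/(N-1),\dots,1\}$. Take $\theta=D$ in the first problem and $\theta=1/2$ in the second. Put $r=\theta D/(3n)\le1/3$ and
$$\ell(t)=r(1+t)-\theta\,\xi\,w_D(t-U),$$
where $U$ is uniform on $[0,1]$ and $\xi$ is an independent Bernoulli variable with mean $1/n$. Then
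$$L(t)-L(s)=r(t-s),\qquad L(t)\ge r-\theta/n\ge r/2.$$

*The error of ERM.* With probability at least $1-1/\mathrm e$, some observation has $\xi_i=1$. Some $t$ in the grid then has $w_D(t-U_i)=D$, and hence $n\mathbb P_n[\ell(t)]\le2nr-\theta D<0$. ERM does not select $h^*$, so its excess risk is at least $r/2$.

*Conditions 1 and 3.* Lemma 4.1.1 and $\mathbb P[w_D^2(t-U)]\le2$ give
$$\mathbb P[(\ell(t)-\ell(s))^2]\le r^2(t-s)^2+\frac{\pi^2\theta^2}n|t-s|\le\Big(r+\frac{3\pi^2\theta}D\Big)|L(t)-L(s)|,$$
$$\mathbb P[\ell^2(t)]\le4r^2+\frac{2\theta^2}n\le\Big(8r+\frac{12\theta}D\Big)L(t).$$
Both factors are at most 30. Condition 3 follows from $\mathbb P[\varepsilon\mathbb 1\{\varepsilon>60\}]\le\mathbb P[\varepsilon^2]/60$.

*Condition 2 for $\theta=1/2$.* Let $s<t$ and $V=(w_D(t-U)-w_D(s-U))/2$, which has mean zero. Let $\kappa$ be the second constant in Lemma 4.1.1. Since $\mathrm e^V-1-V\le\mathrm e^{|V|}-1-|V|$,
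$$\mathbb P[\mathrm e^{-(\ell(t)-\ell(s))}]=\mathrm e^{-r(t-s)}\Big(1+\frac{\mathbb P[\mathrm e^V-1-V]}n\Big)\le\mathrm e^{(\kappa/n-r)(t-s)}.$$
This is at most one as soon as $D\ge6\kappa$. Finally, $\mathbb P[\mathrm e^{w_D(t-U)/2}]\le2$ gives $\mathbb P[\mathrm e^{-\ell(t)}]\le\mathrm e^{-r}(1+1/n)\le1$. □

## 6. Conclusion

We determined the rates that result from applying the nontriviality requirement of the Key Theorem to fast rate conditions. The table gives the worst-case orders for $\beta=1$, $\delta=1/8$, large $N$ and $n\ge\log^2N$. The constants may be fixed as $B=30$, $\eta=1/2$, $u=60$ and $c=1/2$.

| Assumption | Best algorithm | ERM |
|---|---|---|
| Condition 1 or 2, losses in $[0,1]$ | $\log^*N/n$ | $\log^*N/n$ |
| Conditions 2 and 3, unbounded losses | $\log^*N/n$ | $\log N/n$ |
| Condition 1, unbounded losses | $\log^*N/n$ | $\log^2N/n$ |

The lower bound of Lemma 4.2.1 applies to every row. Its distributions satisfy Condition 3 because their losses lie in $[0,1]$. They satisfy Condition 2 with $\eta=1/2$ because they have $B=2$ and $\mathrm e^{-y}\le1-y+y^2$ for $|y|\le1$.

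**Open Questions**

1. What is the second-order term in (4.1)? Our bounds place it between $-O(\log^*\log^*N)$ and $O(\sqrt{\log^*N})$.
2. Example 2.2.2 transfers the lower bound to least squares prediction over nested convex models. Does it persist for nested linear models with uniformly bounded predictions?

## A. Standard Results

**Maxima of finitely many sums** [Boucheron et al., 2013, Corollary 2.6 and Theorem 2.10]. For $M$ functions with $|f|\le b$ and $\mathbb P[f^2]\le v$,
$$\mathbb P\big[\max_f|\nu_n(f)|\big]\le\sqrt{2nv\log(2M)}+\frac b3\log(2M).\tag{A.1}$$

**Talagrand's inequality**, in the form of Bousquet [2002]. Let $W=\max_f|\nu_n(f)|$ over finitely many functions with $|f|\le1$ and $\mathbb P[f^2]\le v$. With probability at least $1-\mathrm e^{-x}$,
$$W\le\mathbb P[W]+\sqrt{2x(nv+4\mathbb P[W])}+\frac{2x}3.\tag{A.2}$$

**Binomial medians** [Kaas and Buhrman, 1980]. For integers $0\le k\le n$ and $p\le k/n$,
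$$\mathbb P\{\mathrm{Bin}(n,p)\le k\}\ge\tfrac12.\tag{A.3}$$

**Le Cam's inequality** [Tsybakov, 2009, Lemma 2.3]. For any test between $P$ and $Q$ based on $n$ independent observations, the larger error probability is at least
$$\frac14\Big(\int\sqrt{\mathrm dP\,\mathrm dQ}\Big)^{2n}.\tag{A.4}$$

**The Cramér–Chernoff theorem** [Chernoff, 1952]. If $\Delta$ is bounded and has positive mean, then
$$\lim_{n\to\infty}\mathbb P\{\mathbb P_n[\Delta]\le0\}^{1/n}=\inf_{\eta\ge0}\mathbb P[\mathrm e^{-\eta\Delta}].\tag{A.5}$$
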